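# The price of a concentrated posterior for Bayesian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an arbitrary set $\mathcal C$ of process measures and an arbitrary predictor, Ryabko constructed a discrete prior on $\mathcal C$ whose Bayesian predictor matches the cumulative KL loss of the given one up to $O(\log n)$. We ask whether such a prior can also single out a few models, that is, whether its posterior can be concentrated on a few atoms. In general it cannot: this guarantee may force a posterior entropy of order $n/\log n$. Concentration costs a multiplicative factor in the loss, and we find the exact rate of exchange. At the factor $1+\varepsilon$, a randomly drawn prior gives the $K$ leading models at least the expected mass of the $K$ largest atoms of the Poisson–Dirichlet distribution of index $1/(1+\varepsilon)$. This holds for every $\mathcal C$, every $K$ and every possible data sequence, and no larger value can be guaranteed for any $K$. For non-random priors, the smallest posterior entropy that can be guaranteed is of order $1/\varepsilon+\log n$, provided $\varepsilon$ is bounded and much larger than $(\log n)/n$.

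## 1 Introduction

A Bayesian delivers two things: forecasts, and an opinion about which model produced the data. For the forecasts there is a completely general guarantee. Ryabko (2018) proved that, whatever the model set, any predictor is matched up to a logarithmic term by a Bayesian predictor with a suitable discrete prior. Since the prior is discrete, the posterior is a ranked list of individual models. The proof even suggests that the list is short, because on each data sequence it bounds the mixture from below by a single term. Can the prior be chosen so that a few models really do carry the posterior? If this has a cost, what is it?

We show that the cost is a multiplicative factor in the loss, and we determine how much concentration each factor buys.

**Setup.** A sequence $x_1,x_2,\dots$ over a finite alphabet is generated by an unknown member $\mu$ of a given set $\mathcal C$. The loss $L_n(\mu,\rho)$ of a predictor $\rho$ is its expected cumulative KL divergence from $\mu$ over $n$ steps. For a discrete prior on $\mathcal C$ we write $\nu$ for the Bayesian predictor. Given data $x$, we write $\Pi_K(x)$ for the posterior mass of the $K$ most probable models and $H(x)$ for the entropy of the posterior.

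**Motivation.** Posteriors are commonly summarized by a short list of models, as in the Occam's window of Madigan and Raftery (1994). The summary is faithful when $\Pi_K$ is close to 1 for a moderate $K$. A prior with one atom achieves this trivially, but usually predicts badly. A prior that predicts well may have a diffuse posterior merely because it contains many redundant models. To find out whether the two goals really conflict, one has to optimize over all priors.

**The main result.** For every $\mathcal C$, every $\rho$ and every $\varepsilon>0$ there is a discrete prior such that, for all $n$, all $\mu\in\mathcal C$, all possible data $x$ of length $n$ and all $K$,
$$
L_n(\mu,\nu)\le(1+\varepsilon)\big(L_n(\mu,\rho)+3\log(cn)\big),\qquad \Pi_K(x)\ge1-(cn/K)^{\varepsilon}.
$$
Here $c$ depends only on the alphabet. The posterior entropy is therefore at most about $1/\varepsilon+\log n$. The prior is drawn at random. On average over the draw, $\Pi_K(x)$ is at least a Poisson–Dirichlet constant $P_\alpha(K)$, where $\alpha=1/(1+\varepsilon)$, which does not depend on $n$. For example, doubling the loss buys an expected posterior probability of about $0.63$ for the single best model.

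Matching lower bounds show that $P_\alpha(K)$ cannot be increased, even if the additive term is relaxed to $o(n)$. They also show that each of the terms $1/\varepsilon$ and $\log n$ in the entropy is necessary, with constant 1. At the logarithmic excess loss of Ryabko's theorem, every list of $e^{o(n/\log n)}$ models may have vanishing posterior mass.

**Related work.** The optimality of discrete mixtures over arbitrary sets was established by Ryabko (2010, 2017, 2018); see also Ryabko (2020). Those results concern the loss alone, and we know of no earlier trade-off between loss and posterior concentration for arbitrary sets. Yang (2005) proved a different conflict, between consistent selection and minimax estimation in regression. Inflating the complexity penalty by a constant factor is a familiar device in minimum complexity estimation (Barron and Cover, 1991).

Several of our tools are known. The random weights are those of the normalized stable process (Kingman, 1975; Pitman and Yor, 1997). Their invariance under independent reweighting is basic in spin glass theory (Ruelle, 1987; Ruzmaikina and Aizenman, 2005). The same Poisson mapping is used for channel simulation by Li and El Gamal (2018) and, with power weights, by Liu et al. (2024). Our base measure comes from the first-order condition for a reverse information projection (Li, 1999), applied to powers of the likelihoods.

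The set in our lower bound is a variant of the random energy model of Derrida (1981). Its Poisson–Dirichlet phase and its relation to random codes are described by Mézard and Montanari (2009). What is new here is that this law is attainable on every model set against every predictor, and that it is extremal among all priors.

## 2 Setup

Let $\mathcal X$ be a finite alphabet with $|\mathcal X|\ge2$. Logarithms are natural. Measures and predictors are Borel probability measures on $\mathcal X^\infty$, and $\mu(x)$ is the probability that the sequence begins with the word $x$. By the chain rule, the expected cumulative KL loss is
$$
L_n(\mu,\rho)=\sum_{x\in\mathcal X^n}\mu(x)\log\frac{\mu(x)}{\rho(x)}.
$$
We use $\mathbf E_\mu$ for expectation over the data, and $\mathbf E,\mathbf P$ for auxiliary randomness.

A *discrete prior* on a non-empty set $\mathcal C$ is a countably supported probability distribution $w$ on it. Its predictor is $\nu=\sum_\mu w(\mu)\mu$, and its posterior given $x$ is $w(\mu)\mu(x)/\nu(x)$. A word $x$ is *possible* if $\mu(x)>0$ for some $\mu\in\mathcal C$.

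Let $\|\cdot\|$ denote the $\ell_1$ norm. For a non-negative family $a$ with $0<\|a\|<\infty$, let $T_K(a)$ be the sum of its $K$ largest entries divided by $\|a\|$. Thus $\Pi_K(x)=T_K\big((w(\mu)\mu(x))_\mu\big)$. We shall use the inequality
$$
|T_K(a)-T_K(b)|\le\frac12\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{\|a-b\|}{\|a\|}.\tag{1}
$$

The parameters $\varepsilon>0$ and $\alpha\in(0,1)$ are always related by $1/\alpha=1+\varepsilon$. Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit-rate Poisson process on $(0,\infty)$. The normalized sequence $(\Gamma_k^{-1/\alpha})_k$ has the Poisson–Dirichlet distribution $\mathrm{PD}(\alpha,0)$. Put
$$
R_K:=\sum_{k>K}\Gamma_k^{-1/\alpha},\qquad P_\alpha(K):=\mathbf E\,(1-R_K/R_0).
$$
The value quoted in the introduction is $P_{1/2}(1)\approx0.6265$ (Godrèche et al., 2009). We use the marking and mapping theorems for Poisson processes, allowing multiple points (Last and Penrose, 2017), and the following estimates.

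**Lemma 1.**

(a) *The variables $\xi:=\sup_k k/\Gamma_k$ and $\xi':=\sup_k\Gamma_k/k$ are almost surely at least 1, and each exceeds $s>0$ with probability at most $1/s$.*

(b) *$P_\alpha(K)$ is continuous in $\alpha$, and $\sup_K|1-P_\alpha(K)-(K+1)^{-\varepsilon}|\to0$ as $\varepsilon\to0$.*

(c) *There is an absolute constant $B\ge1$ such that, for all $\varepsilon>0$ and integers $m\ge48$, with probability at least $1-60e^{-m/12}$,*
$$
(BK)^{-\varepsilon}\le\varepsilon R_K\le(B/K)^{\varepsilon}\quad\text{for all }K\ge m.\tag{2}
$$

*Proof.* (a) Let $N(s)$ be the number of points in $(0,s]$, so that $\xi=\sup_sN(s)/s$. Both $N(s)/s$ and $\Gamma_k/k$ are non-negative reverse martingales with mean 1 and limit 1. Apply Doob's maximal inequality.

(b) Continuity follows by bounded convergence. Almost surely $|\Gamma_k-k|=O(k^{2/3})$, so
$$
\Xi:=\sum_k\sup_{0\le\varepsilon\le1}|\Gamma_k^{-1-\varepsilon}-k^{-1-\varepsilon}|<\infty .
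$$
Comparing a sum with an integral gives $|\varepsilon R_K-(K+1)^{-\varepsilon}|\le\varepsilon(\Xi+1)$ for all $K\ge0$ and $\varepsilon\le1$. Hence $R_K/R_0-(K+1)^{-\varepsilon}\to0$ almost surely, uniformly in $K$. Bounded convergence finishes the argument.

(c) Put $u_k:=\frac12(m/k)^{1/4}$. Chernoff's bound gives $\mathbf P(|\Gamma_k-k|>uk)\le2e^{-ku^2/3}$ for $0<u\le1/2$. Therefore $|\Gamma_k-k|\le u_kk$ for all $k>m$, except with probability at most
$$
2\int_m^\infty e^{-\sqrt{ms}/12}\,ds=(48+576/m)e^{-m/12}\le60e^{-m/12}.
$$
Assume these inequalities, and let $K\ge m$. Note that $\varepsilon K^\varepsilon\sum_{k>K}k^{-1-\varepsilon}\in[2^{-\varepsilon},1]$.

If $\varepsilon\le1/26$, then $|\Gamma_k^{-1-\varepsilon}-k^{-1-\varepsilon}|\le6u_kk^{-1-\varepsilon}$. These errors sum over $k>K$ to at most $12K^{-\varepsilon}$, so $\varepsilon K^\varepsilon R_K\in[1-13\varepsilon,1+12\varepsilon]$. If $\varepsilon>1/26$, then $\Gamma_k/k\in[1/2,2]$ gives $\varepsilon K^\varepsilon R_K\in[2^{-1-2\varepsilon},2^{1+\varepsilon}]$. In both cases $B=e^{26}$ works. ∎

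## 3 Main result

The theorem says that a factor $1+\varepsilon$ in the loss always buys a posterior at least as concentrated as $\mathrm{PD}(\alpha,0)$.

**Theorem 1.** *Let $\mathcal C$ be any non-empty set of measures, $\rho$ any predictor, $\varepsilon>0$ and $\delta\in(0,1)$. There is a random discrete prior on $\mathcal C$ such that, for every possible word $x$ and every $K$,*
$$
\mathbf E\,\Pi_K(x)\ge P_\alpha(K).\tag{3}
$$
*Moreover, with probability at least $1-\delta$ the following hold simultaneously for all $n\ge1$, all $\mu\in\mathcal C$, all possible $x\in\mathcal X^n$ and all $K$:*
$$
L_n(\mu,\nu)\le(1+\varepsilon)\big(L_n(\mu,\rho)+3\log(cn)\big),\tag{4}
$$
$$
\Pi_K(x)\ge1-(cn/K)^\varepsilon,\tag{5}
$$
$$
H(x)\le h+\log(1+h)+1,\qquad h:=1/\varepsilon+\log(2cn).\tag{6}
$$
*The constant $c$ depends only on $|\mathcal X|$ and $\delta$. In particular, some non-random prior satisfies (4)–(6).*

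The prior is drawn once, before the data, and is then held fixed. Conditioning the draw on the event of the theorem makes (4)–(6) certain and lowers the bound (3) by at most $\delta$. It follows that, for any $K$ and any distribution $\sigma$ on possible words fixed in advance, some non-random prior satisfies (4)–(6) and $\mathbf E_\sigma\Pi_K\ge P_\alpha(K)-\delta$.

The idea of the proof is to sample models from a base measure $W$ and give them the weights $\Gamma_k^{-1/\alpha}$. Bayesian updating changes the order of the models, but preserves the law of the ranked weights. The resulting mixture is close to the power mean of order $\alpha$ of the likelihoods under $W$. So we first choose $W$ to make this power mean predict well. This is where the factor $1/\alpha$ arises.

*Proof.* **Step 1: the base measure.** Fix $n$. Let $A_n$ be the set of possible words of length $n$, and put $\rho'(x):=(\rho(x)+|\mathcal X|^{-n})/2$. Let $G$ be the closed convex hull of the vectors $(\mu(x)^\alpha)_{x\in A_n}$, $\mu\in\mathcal C$.

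The set $G$ is compact and contains a strictly positive vector. Hence $\sum_{x\in A_n}\rho'(x)\log g(x)$ attains its maximum over $g\in G$ at a strictly positive vector $g_n$. Differentiating along the segment from $g_n$ to $\mu^\alpha$ gives
$$
\sum_{x\in A_n}\rho'(x)\frac{\mu(x)^\alpha}{g_n(x)}\le1\quad\text{for every }\mu\in\mathcal C.
$$
By Jensen's inequality, $\mathbf E_\mu\log\big(\rho'(x)\mu(x)^{\alpha-1}/g_n(x)\big)\le0$. Thus
$$
\mathbf E_\mu\log\frac{\mu(x)^\alpha}{g_n(x)}\le L_n(\mu,\rho')\le L_n(\mu,\rho)+\log2.
$$

Choose a finitely supported distribution $W_n$ on $\mathcal C$ with $\sum_\mu W_n(\mu)\mu(x)^\alpha\ge g_n(x)/2$ on $A_n$. Define
$$
W:=\sum_{n\ge1}\frac{W_n}{n(n+1)},\qquad g(x):=\sum_\mu W(\mu)\mu(x)^\alpha.
$$
Then $g$ is positive on possible words. For all $n$ and $\mu\in\mathcal C$, with $x$ ranging over $\mathcal X^n$,
$$
\mathbf E_\mu\log\frac{\mu(x)^\alpha}{g(x)}\le L_n(\mu,\rho)+\log\big(4n(n+1)\big).\tag{7}
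$$

**Step 2: the prior.** Draw $\mu_1,\mu_2,\dots$ independently from $W$ and independently of $(\Gamma_k)$. Set
$$
\nu:=\frac1{R_0}\sum_k\Gamma_k^{-1/\alpha}\mu_k.
$$
Fix a possible word $x$. By marking and mapping, the numbers $\Gamma_k\,g(x)/\mu_k(x)^\alpha$, over those $k$ with $\mu_k(x)>0$, form a Poisson process. Its mean number of points in $(0,s]$ is
$$
\sum_\mu W(\mu)\,s\,\mu(x)^\alpha/g(x)=s,
$$
so it has unit rate. Denote its ordered points by $\Gamma_k^x$ and the corresponding tail sums by $R_K^x$.

The non-zero numbers $\Gamma_k^{-1/\alpha}\mu_k(x)$ are a rearrangement of the numbers $g(x)^{1/\alpha}(\Gamma^x_k)^{-1/\alpha}$. Consequently
$$
\nu(x)=g(x)^{1/\alpha}\,\frac{R_0^x}{R_0},\qquad \Pi_K(x)\ge1-\frac{R_K^x}{R_0^x}.\tag{8}
$$
The second relation is an inequality because a model may be drawn more than once, and merging its copies can only increase $T_K$. Taking expectations proves (3).

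**Step 3: all words at once.** Let $m_n:=\lceil12\log(120(2|\mathcal X|)^n/\delta)\rceil$, so that $48\le m_n=O(n)$. Apply Lemma 1(c) with $m=m_n$ to each process $\Gamma^x$, $x\in A_n$. The total probability of failure is at most
$$
\sum_n60|\mathcal X|^ne^{-m_n/12}\le\delta/2.
$$
By Lemma 1(a), $\xi\le2/\delta$ except with probability at most $\delta/2$. Assume that none of these failures occurs.

Then $R_0\le(2/\delta)^{1+\varepsilon}(1+\varepsilon)/\varepsilon$, while $R_0^x\ge R^x_{m_n}\ge(Bm_n)^{-\varepsilon}/\varepsilon$ for $x\in A_n$. Hence $R_0/R_0^x\le(2eBm_n/\delta)^{1+\varepsilon}$. Together with (7) and (8), this gives
$$
L_n(\mu,\nu)\le(1+\varepsilon)\Big(L_n(\mu,\rho)+\log\big(4n(n+1)\big)+\log(2eBm_n/\delta)\Big),
$$
which implies (4) for a suitable $c$.

For $K\ge m_n$, (2) and (8) give
$$
1-\Pi_K(x)\le R^x_K/R^x_{m_n}\le(B^2m_n/K)^\varepsilon.
$$
For $K<m_n$ the last expression exceeds 1. This proves (5).

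Finally, let $J$ be the rank of a model drawn from the posterior. By (5), $J>s$ has probability at most $(2cn/s)^\varepsilon$ for every real $s\ge1$. Integrating, the mean of $\log J$ is at most $h$. Compare the law of $J$ with the distribution proportional to $k^{-1-1/h}$, whose normalizing sum is at most $1+h$. Gibbs' inequality gives $H(x)\le(1+1/h)h+\log(1+h)$, which is (6). ∎

## 4 Lower bounds

In this section $\mathcal X=\{0,1\}$ and $\rho$ is the fair-coin measure. The first result exhibits a set on which $\rho$ has loss at most about $\alpha\log M$. The uniform prior on its $M$ members has loss at most $\log M$. Any prior whose excess loss over $\rho$ is appreciably below the difference $(1-\alpha)\log M$ obeys the Poisson–Dirichlet bound.

**Theorem 2.** *Let $n$ exceed an absolute constant, let $M:=\lfloor2^{n/8}\rfloor$, and let $\alpha\in(0,1)$ satisfy $M^{1-\alpha}\ge2$. There is a set $\mathcal C_{n,\alpha}=\{\mu_1,\dots,\mu_M\}$ such that*
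$$
L_n(\mu_i,\rho)\le\alpha\log M+4\quad\text{for all }i,\tag{9}
$$
*and the following holds. If a prior on $\mathcal C_{n,\alpha}$ and a number $t$ satisfy*
$$
\frac1M\sum_{i=1}^M\big(L_n(\mu_i,\nu)-L_n(\mu_i,\rho)\big)\le(1-\alpha)\log M-t,\tag{10}
$$
*then, for data of length $n$ drawn from $\bar\mu:=\frac1M\sum_i\mu_i$ and for every $K$,*
$$
\mathbf E_{\bar\mu}\Pi_K\le P_\alpha(K)+90e^{-\alpha t/2}+6/M.\tag{11}
$$

We make the likelihood ratios $\mu_i/\rho$ behave like independent Pareto variables of index $\alpha$, truncated from above. Whatever weights the prior gives them, the truncation can only make the corresponding Poisson family flatter than $\mathrm{PD}(\alpha,0)$. The main point is that a small loss forces the posterior to be close to this Poisson family. A sampling argument then fits the whole construction into $n$ bits.

*Proof.* Put $\kappa:=1/(1-\alpha)=1+1/\varepsilon$ and $f(s):=\min(s^{-1/\alpha},M)$. Direct integration gives
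$$
\int_r^\infty f(s)\,ds\le\kappa f(r)^{1-\alpha}\quad(r>0),\qquad\int_0^1f(s)\,ds\ge\kappa(M^{1-\alpha}-1).\tag{12}
$$
Let $(\Gamma_{i,j})_{j\ge1}$, $i=1,\dots,M$, be independent unit-rate Poisson processes. Put $Z_i:=1+f(\Gamma_{i,1})\in[1,M+1]$. The density of $\Gamma_{i,1}$ is at least $1/e$ on $[0,1]$, so
$$
\zeta:=\mathbf EZ_1\ge\kappa M^{1-\alpha}/6.\tag{13}
$$

**Step 1: comparison with the Poisson–Dirichlet law.** Fix a probability vector $u=(u_1,\dots,u_M)$. Consider the family $a:=(u_if(\Gamma_{i,j}))_{i,j}$ and its sum $V:=\|a\|$. For $u_i>0$, the numbers
$$
a_{i,j}^{-\alpha}=u_i^{-\alpha}\max(\Gamma_{i,j},M^{-\alpha})
$$
form a Poisson process. Its mean number of points in $(0,s]$ is
$$
\Lambda(s)=s\sum_iu_i^\alpha\,\mathbf 1\{su_i^\alpha\ge M^{-\alpha}\}.
$$
Let $\psi(r):=\inf\{s:\Lambda(s)\ge r\}$. The ranked entries of $a$ have the same joint law as $(\psi(\Gamma_k)^{-1/\alpha})_k$.

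The ratio $\Lambda(s)/s$ is non-decreasing, bounded and eventually positive. Hence $\psi(r)$ is non-decreasing, while $\psi(r)/r$ is non-increasing and bounded away from 0. In particular, the ratio of $\psi(\Gamma_k)^{-1/\alpha}$ to $\Gamma_k^{-1/\alpha}$ is non-decreasing in $k$. The first $K$ terms therefore make up no larger a fraction of the former sequence than of the latter, and so
$$
\mathbf E\,T_K(a)\le P_\alpha(K).\tag{14}
$$

The same monotonicity gives $\psi(k)/\xi\le\psi(\Gamma_k)\le\xi'\psi(k)$. Put $v:=\sum_k\psi(k)^{-1/\alpha}<\infty$. In the representation above, $V$ lies between $v(\xi')^{-1/\alpha}$ and $v\xi^{1/\alpha}$. Lemma 1(a) now yields
$$
\mathbf E\log(V+2)\le\log(v+2)+1/\alpha,\qquad\mathbf P(V<y)\le(y/v)^\alpha\quad(y>0).\tag{15}
$$

**Step 2: small loss implies the comparison for the posterior.** Let $I$ be uniform on $\{1,\dots,M\}$ and independent of the Poisson processes. Obtain $Z'$ from $Z=(Z_1,\dots,Z_M)$ by replacing $Z_I$ with an independent draw from its size-biased law. For bounded measurable $\varphi$,
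$$
\mathbf E\varphi(Z')=\frac1M\sum_i\frac{\mathbf E[Z_i\varphi(Z)]}{\zeta}.\tag{16}
$$
Put $b:=(u_iZ_i')_i$. We claim that, for every $\tau$,
$$
\mathbf E\log\|b\|\ge\log\kappa+\tau\quad\Longrightarrow\quad\mathbf E\,T_K(b)\le P_\alpha(K)+12e^{-\alpha\tau/2}.\tag{17}
$$
We may assume $\alpha\tau\ge3$, since otherwise the conclusion is trivial.

Regard $b$ as a family indexed by the pairs $(i,j)$ that vanishes for $j>1$. Put $V_0:=\sum_iu_if(\Gamma_{i,1})$ and $\Delta:=1+Mu_I$. Then
$$
\|b\|\le V+\Delta,\qquad\|a-b\|\le\Delta+(V-V_0).
$$
The variable $\Delta$ has mean 2 and is independent of $a$. By Jensen's inequality and (15), the premise of (17) implies $v+2\ge\kappa e^{\tau-1/\alpha}\ge e^2\kappa$. Hence $v\ge\frac12\kappa e^{\tau-1/\alpha}\ge\kappa$, and
$$
\theta:=(\kappa/v)^{\alpha/2}\le\sqrt{2e}\,e^{-\alpha\tau/2}.
$$

Given the first points $\Gamma_{i,1}$, the remaining points of each process form a unit-rate Poisson process beyond its first point. So (12) and concavity give
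$$
\mathbf E\big[V-V_0\,\big|\,(\Gamma_{i,1})_i\big]\le\kappa\sum_iu_if(\Gamma_{i,1})^{1-\alpha}\le\kappa V_0^{1-\alpha}.
$$
Take $y:=\sqrt{\kappa v}$. On the event $V\ge y$ we have $V\ge\max(V_0,y)$. Using (1) and (15),
$$
\mathbf E|T_K(b)-T_K(a)|\le\mathbf P(V<y)+\frac2y+\mathbf E\frac{\kappa V_0^{1-\alpha}}{\max(V_0,y)}\le\theta+\frac2y+\kappa y^{-\alpha}.
$$
Here $1/y\le\sqrt{\kappa/v}\le\theta$ and $\kappa y^{-\alpha}=\kappa^{1/\kappa}\theta\le2\theta$. The total is at most $5\theta\le12e^{-\alpha\tau/2}$. With (14), this proves (17).

**Step 3: realization on $n$ bits.** For each word $x\in\{0,1\}^n$ draw an independent copy $z(x)$ of $Z$. For each probability vector $u$ consider the following test functions $\varphi$ of $z\in[1,M+1]^M$:
$$
1,\qquad\log\sum_iu_iz_i,\qquad T_K\big((u_iz_i)_i\big)\quad(K\le M).
$$
They take values in $[0,M]$. Since $\sum_iu_iz_i\ge1$, they are $(M+1)$-Lipschitz in $u$, by (1) in the case of $T_K$. The probability vectors whose entries are multiples of $M^{-3}$ form an $M^{-2}$-net of size at most $(M^3+1)^M$.

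We have $z_i\varphi(z)\in[0,2M^2]$ and $2^n\ge M^8$. By Hoeffding's inequality, the bound
$$
\Big|2^{-n}\sum_xz_i(x)\varphi(z(x))-\mathbf E[Z_i\varphi(Z)]\Big|\le1/M\tag{18}
$$
fails with probability at most $2e^{-M^2/2}$. There are $e^{O(M\log M)}$ pairs $(i,\varphi)$ with $u$ in the net. For large $n$ we can therefore fix a realization in which (18) holds for all of them.

Define
$$
\zeta_i:=2^{-n}\sum_xz_i(x),\qquad\mu_i(x):=2^{-n}z_i(x)/\zeta_i,
$$
and continue the measures after time $n$ in any way that makes them distinct. By (18), $|\zeta_i-\zeta|\le1/M$, and so $\zeta_i\ge\max(1,\zeta/2)$. By (13), $\mu_i(x)/\rho(x)\le24M^\alpha$, which proves (9).

For $u$ in the net, (16) and (18) give
$$
|\mathbf E_{\bar\mu}\varphi(z(x))-\mathbf E\varphi(Z')|\le(1+\sup\varphi)/M.
$$
Passing to an arbitrary $u$ adds at most $4/M$. The error is thus at most $6/M$ for the functions $T_K$, and at most 1 for the logarithm.

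Now take any prior $(w_i)$, and let $u_i$ be proportional to $w_i/\zeta_i$. Then $\Pi_K(x)=T_K((u_iz_i(x))_i)$, and by (13)
$$
\frac{\nu(x)}{\rho(x)}\le\frac{12}{\kappa M^{1-\alpha}}\sum_iu_iz_i(x).
$$
The left side of (10) equals $\mathbf E_{\bar\mu}\log(\rho(x)/\nu(x))$. Hence (10) implies
$$
\mathbf E\log\|b\|\ge\log\kappa+t-\log12-1\ge\log\kappa+t-4.
$$
Apply (17) with $\tau=t-4$ and add the error $6/M$. Since $12e^2<90$, this gives (11). ∎

One fixed set can serve for all parameters and all large $n$.

**Corollary 1.** *There is a countable set $\mathcal C$ with the following property. Let $\varepsilon_n,r_n\ge0$. For each $n$, take any discrete prior, possibly depending on $n$, such that*
$$
L_n(\mu,\nu)\le(1+\varepsilon_n)L_n(\mu,\rho)+r_n\quad\text{for all }\mu\in\mathcal C.\tag{19}
$$
*Then its posterior at time $n$ satisfies the following.*

(a) *If $\varepsilon_n=\varepsilon>0$ and $r_n=o(n)$, then for every $K$*
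$$
\limsup_n\inf_{\mu\in\mathcal C}\mathbf E_\mu\Pi_K\le P_\alpha(K).
$$

(b) *If $\varepsilon_n\to0$ and $r_n+\log n=o(n\varepsilon_n)$, then $\sup_\mu\mathbf E_\mu H\ge(1-o(1))/\varepsilon_n$.*

(c) *If $\varepsilon_n=0$ and $r_n=O(\log n)$, then $\sup_\mu\mathbf E_\mu H=\Omega(n/\log n)$. Moreover, $\inf_\mu\mathbf E_\mu\Pi_{K_n}\to0$ whenever $\log K_n=o(n/\log n)$.*

*The same holds for random priors that satisfy (19) almost surely, with expectations taken over the prior as well.*

Parts (a) and (b) show that the constant in (3) and the term $1/\varepsilon$ in (6) are exact. Part (c) applies to every prior that meets the guarantee of Ryabko (2018). Its order is also exact at any given horizon $n$. To see this, average the given predictor with the uniform measure, so that its loss is $O(n)$, and apply Theorem 1 with $\varepsilon=(\log n)/n$.

*Proof.* By Kraft's inequality there are prefix-free words $p_{n,k}$, $1\le k<n$, of length $l_n:=\lceil3\log_2n\rceil$. Let block $(n,k)$ consist of the measures that emit $p_{n,k}$ and then follow a member of $\mathcal C_{n-l_n,k/n}$, whenever Theorem 2 provides this set. Let $\mathcal C$ be the union of the blocks.

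A prior satisfying (19) gives every block $(n,k)$ positive weight. Conditioning the prior on that block does not change the posterior after $p_{n,k}$, and does not increase the loss on the block. Write $\alpha':=k/n$ and $M:=\lfloor2^{(n-l_n)/8}\rfloor$. After the prefix is removed, (9) and (19) show that the conditioned prior satisfies (10) with parameter $\alpha'$ and
$$
t=\big(1-(1+\varepsilon_n)\alpha'\big)\log M-r_n-4\varepsilon_n-(1+\varepsilon_n)l_n.
$$

Choose the largest $k$ for which $t\ge\log n$. Then $M^{1-\alpha'}\ge2$, so the block exists for large $n$. Since $\log M=\Theta(n)$, in all three cases
$$
\varepsilon':=1/\alpha'-1=\varepsilon_n+O\big((r_n+\log n)/n\big).
$$
Theorem 2 gives $\mathbf E_{\bar\mu}\Pi_K\le P_{\alpha'}(K)+o(1)$ uniformly in $K$, where $\bar\mu$ is the average over the block. Neither the block nor the error term depends on the prior, so this bound can be averaged over a random prior. Part (a) follows from the continuity in Lemma 1(b).

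In cases (b) and (c) we have $\varepsilon'\to0$. Lemma 1(b) then gives
$$
\mathbf E_{\bar\mu}(1-\Pi_K)\ge(K+1)^{-\varepsilon'}-\gamma_n\quad\text{for all }K,
$$
where $\gamma_n\to0$. This proves the assertion about $K_n$.

The $k$th largest posterior probability is at most $1/k$, so $H\ge\sum_{K\ge1}(1-\Pi_K)\log\frac{K+1}K$. Keep only the terms with $K<N:=\lceil e^{A/\varepsilon'}\rceil$, for a fixed $A>0$. Then
$$
\mathbf E_{\bar\mu}H\ge\int_1^N\big((2s)^{-\varepsilon'}-\gamma_n\big)\frac{ds}s=\frac{1-e^{-A}-o(1)}{\varepsilon'}.
$$
Since $A$ is arbitrary, both entropy bounds follow. ∎

It remains to explain why (5) needs lists of size about $n$, while (3) is meaningful already for $K=1$. The next theorem shows that this is unavoidable for a non-random prior, even one that is allowed a loss far larger than that of the fair coin.

**Theorem 3.** *Let $K:=\lfloor n/\log^4n\rfloor$. There are finite sets $\mathcal D_n$ and numbers $\gamma_n\to0$ such that, for large $n$, the following holds. For every prior on $\mathcal D_n$ with $\max_{\mu\in\mathcal D_n}L_n(\mu,\nu)\le n^2$, some $\mu\in\mathcal D_n$ satisfies*
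$$
\mathbf E_\mu\Pi_K\le\gamma_n,\qquad\text{and hence}\qquad\mathbf E_\mu H\ge(1-o(1))\log n.
$$

In the construction each model has a label. By the pigeonhole principle, many labels have nearly equal prior weight, and the data can name these labels and create a tie between them. Theorem 2 shows that the tie cannot be broken in favour of a few models.

*Proof.* Let $q:=\lceil4\log_2n\rceil$, $Q:=2^q$, $d:=\lfloor n/\log^3n\rfloor$ and $m:=n-dq$. Write a word of length $n$ as $(s,y)$, where $s\in\{1,\dots,Q\}^d$ and $y\in\{0,1\}^m$. Set $\alpha:=1-(\log n)^{-3/2}$. Let $\eta_1,\dots,\eta_M$ be the members of $\mathcal C_{m,\alpha}$, and let $\bar\eta$ be their average.

For $1\le j\le Q$, let $\sigma_j$ be the law of a uniformly random $s$ in which one uniformly chosen coordinate is overwritten by $j$. The set $\mathcal D_n$ consists of the measures
$$
\mu_{s,i}:=\Big(1-\frac1n\Big)\,\delta_s\times\eta_i+\frac1n\,\sigma_{s_1}\times\bar\eta,
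$$
where $\delta_s$ is the point mass at $s$. Call $s_1$ the *label* of $\mu_{s,i}$. Let $\omega_j$ be the total prior weight of the models with label $j$.

Only models with label $j$ can produce the first component $(j,\dots,j)$, and one of them does so with probability at least $1-1/n$. By data processing,
$$
n^2\ge(1-1/n)\log(1/\omega_j)-\log2.
$$
Thus $\log(1/\omega_j)\in[0,3n^2]$ for every $j$. Since $Q\ge d(3n^2+1)$, there are $d$ distinct labels $s_1,\dots,s_d$ whose weights are within a factor $e$ of each other. Fix this $s=(s_1,\dots,s_d)$, and put $\beta:=1/(ndQ^{d-1})$.

On a word $(s,y)$, the unnormalized posterior is the sum of two families. The first has the entries $w(\mu)\beta\bar\eta(y)$, for the models $\mu$ whose label occurs in $s$. Its $K$ largest entries carry at most a fraction $eK/d$ of its mass. The second has the entries $(1-1/n)w(\mu_{s,i})\eta_i(y)$. Put
$$
p_i:=(1-1/n)w(\mu_{s,i})+\beta\omega_{s_1}/M.
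$$
The family $(p_i\eta_i(y))_i$ dominates the second family, and its sum is at most $\nu(s,y)$. The sum of the $K$ largest entries is subadditive, so
$$
\Pi_K(s,y)\le eK/d+T_K\big((p_i\eta_i(y))_i\big).\tag{20}
$$

Since $\sum_ip_i\le2\omega_{s_1}$, the prior on $\mathcal C_{m,\alpha}$ proportional to $p$ has a predictor $\nu'\ge\beta\bar\eta/2$. Therefore
$$
\mathbf E_{\bar\eta}\log\frac{\rho(y)}{\nu'(y)}\le\log(2/\beta)=O(n/\log^2n).
$$
On the other hand, $(1-\alpha)\log M=\Theta(n/\log^{3/2}n)$. So Theorem 2 applies to this prior with $t\to\infty$.

The last term of (20) thus has $\bar\eta$-mean at most $P_\alpha(K)+o(1)$. This tends to 0 by Lemma 1(b), because $\varepsilon\log K\to0$. Averaging over $i$,
$$
\frac1M\sum_i\mathbf E_{\mu_{s,i}}\Pi_K\le\frac1n+\frac{eK}d+o(1)=o(1),
$$
uniformly over the priors considered. Some $i$ does no worse than this average. The entropy bound follows from $H\ge(1-\Pi_K)\log K$. ∎

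## 5 Conclusion and future work

On an arbitrary model set, a discrete prior can predict almost as well as any given predictor, but it may have to spread its posterior over a nearly exponential number of models to do so. A factor $1+\varepsilon$ in the loss reduces this number to about $ne^{1/\varepsilon}$, in the sense of entropy. For random priors the dependence on $n$ disappears, and the best possible guarantee is given exactly by the Poisson–Dirichlet law.

**Restricted model sets.** The sets in Theorem 2 are built by random selection and have strongly dependent outcomes. The trade-off may be more favourable for independent or stationary data. A natural first case is that of an arbitrary sequence observed through independent noise.

**Vanishing factors at all horizons.** Theorem 1 treats all $n$ at once for a fixed $\varepsilon$, but to obtain a sublinear excess loss we tuned $\varepsilon$ to the horizon. We do not know exactly which pairs of growth rates, for the excess loss and the posterior entropy, a single prior can attain at all horizons. For non-random priors there also remains a polylogarithmic gap between the list sizes in (5) and in Theorem 3.
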